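# Sharp residual bounds for Dong's splitting method near its parameter threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong's splitting method for linearly coupled monotone inclusions in real Hilbert spaces is known to converge when its dual parameter $\beta$ exceeds a threshold $\beta_0$. We write $\beta=(1+\delta)\beta_0$ with $-1/2\le\delta\le1$, keep the search direction of the method, and allow arbitrary steplengths. For equality-constrained systems of general maximal monotone operators, we determine, up to constants, the optimal worst-case bound on the smallest of the first $N$ residuals. It is $\min\{N^{-1/6},\delta^{-1}N^{-1/2}\}$ for $\delta>0$ and $\max\{N^{-1/6},|\delta|^{1/2}\}$ for $\delta\le0$. For $\delta>0$ we also find the exact worst-case sum of squared residuals, which has order $\delta^{-2}$. At the threshold, weak convergence holds for nonincreasing steplengths that are cube summable but not summable, and the power three cannot be increased. For subdifferentials, and for Dong's formulation with a slack variable, the order $\delta^{-2}$ improves to $\delta^{-1}$. In these two cases a small lower bound on the steplength removes the blow-up and gives convergence slightly below the threshold.

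*Keywords:* Monotone inclusion; Splitting methods; Lower bound; Steplength; Weak convergence

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. This article deals with the system

$$0\in\bar A_i(x_i)+A_i(x_i)+Q_i^*u,\quad i=1,\dots,n,\qquad \sum_{i=1}^nQ_ix_i=q,\tag{1}$$

where $\bar A_i,A_i:\mathcal H_i\rightrightarrows\mathcal H_i$ are maximal monotone, $q\in\mathcal G$, and $Q_i:\mathcal H_i\to\mathcal G$ is linear with $\|Q_i\|\le L_i$ for given numbers $L_i>0$. The composite system

$$0\in\bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{l=1}^nQ_lx_l-q\Big),\quad i=1,\dots,n,\tag{2}$$

with $B$ maximal monotone, takes the form (1) after adding a slack block with $\bar A_{n+1}=B$, $A_{n+1}=0$ and $Q_{n+1}=-I$.

Extending the Douglas–Rachford method [9] and a method of He and Han [7], Dong proposed a splitting method for (1) in [4, Algorithm 4]. Applied to (2) through the slack block, it is [4, Algorithm 1]. It uses arbitrary scaling factors $\alpha_i>0$ and a dual parameter $\beta$, computes a residual $d^k$, and moves along $-d^k$ with an adaptive steplength. Weak convergence is proved in [4] for

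$$\beta>\beta_0:=\sum_{i=1}^n\frac{L_i^2}{4\alpha_i}.$$

Write $\beta=(1+\delta)\beta_0$. The proof of [4, Theorem 1] gives $\sum_k\|d^k\|^2=O(\delta^{-2})$, and hence $\min_{k<N}\|d^k\|=O(\delta^{-1}N^{-1/2})$. We know of no better bound for this iteration, and of no bound for $\delta\le0$. Small margins matter in practice: the parameter choice in [4, (38)] can give $\delta=10^{-9}$.

We ask whether the deterioration as $\delta\to0$ is caused by the analysis, by the steplength, or by the direction. For (1) with general operators, it is caused by the direction.

- For $\delta>0$ we find the best constant in the bound on $\sum_k\|d^k\|^2$. It has order $\delta^{-2}$, and no choice of steplengths beats Dong's unrelaxed one (Theorem 1).
- For $-1/2\le\delta\le1$, the best guarantee on $\min_{k<N}\|d^k\|$ obtainable by choosing steplengths has order

$$\omega(N,\delta):=\begin{cases}\min\{N^{-1/6},\ \delta^{-1}N^{-1/2}\},&\delta>0,\\[2pt] \max\{N^{-1/6},\ |\delta|^{1/2}\},&\delta\le0\end{cases}\tag{3}$$

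  (Theorem 2). Thus the exponent is $1/6$ throughout the window $|\delta|\le N^{-1/3}$.
- At $\delta=0$, the steplengths $(k+1)^{-p}$ give weak convergence if $1/3<p\le1$, and can give unbounded iterates if $0\le p<1/3$ (Theorem 3).

The answer changes when all operators are subdifferentials, and for the system (2). There the analysis can be improved from $\delta^{-2}$ to $\delta^{-1}$, and the remaining factor is caused by the steplength alone (Theorem 4).

## 2. Preliminaries

In this section, we define the residual and collect its elementary properties.

Put $\mathcal H:=\mathcal H_1\times\dots\times\mathcal H_n$, $\Lambda x:=(\alpha_ix_i)_i$, $Qx:=\sum_iQ_ix_i$ and $\bar\alpha:=\max_i\alpha_i$. Let $A$ and $\bar A$ act blockwise.

**Definition 1.** For $w=(z,u)\in\mathcal H\times\mathcal G$, compute in order

$$\begin{aligned}&x:=(\Lambda+A)^{-1}z,\qquad a:=z-\Lambda x,\qquad v:=(q-Qx)/\beta,\qquad\bar u:=u-v,\\&\bar x:=(\Lambda+\bar A)^{-1}(\Lambda x-a-Q^*\bar u),\qquad e:=x-\bar x,\\&\bar a:=\Lambda e-a-Q^*\bar u,\qquad r:=q-Q\bar x=\beta v+Qe.\end{aligned}$$

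The *residual* is $d=d(w):=(e,r)$. We also set $\phi:=\langle\Lambda e,e\rangle+\langle r,v\rangle$.

Since $a\in A(x)$ and $\bar a\in\bar A(\bar x)$, the vector $d$ measures the violation of (1). Its zero set is

$$W:=\{(\Lambda x+a,u):\ a\in A(x),\ -a-Q^*u\in\bar A(x),\ Qx=q\}.$$

**Assumption 1.** The system (1) has a solution, that is, $W\ne\emptyset$.

Assumption 1 is in force throughout. Fix $w^*\in W$. In proofs we translate the variables and the graphs so that

$$w^*=0,\qquad q=0,\qquad0\in A(0),\qquad0\in\bar A(0).$$

This leaves $d$, $v$ and $\phi$ unchanged.

Unless stated otherwise, $-1/2\le\delta\le1$. We put $\delta_\pm:=\max\{\pm\delta,0\}$ and fix a relaxation factor $\theta\in(0,2)$. The letters $c,C$ denote positive constants that depend only on $n,\alpha_i,L_i,\theta$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

Resolvents are nonexpansive. Hence every vector in Definition 1 is a $C$-Lipschitz function of $w$, and it vanishes at $w=0$. Moreover, $\|d\|^2\asymp\|e\|^2+\|v\|^2$, which is the quantity used in [4, Theorem 1].

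We shall use

$$f:=\Lambda e+\tfrac12Q^*v,\qquad h:=Qe+2\beta v,\qquad\psi:=\langle\Lambda e,e\rangle+\langle Qe,v\rangle+(1+|\delta|)\beta_0\|v\|^2 .$$

Finally, with $L:=(L_1,\dots,L_n)^T$, let $\mu$ be the smallest eigenvalue of

$$S:=\begin{pmatrix}\operatorname{diag}(\alpha_1,\dots,\alpha_n)&-L/(2\beta)\\-L^T/(2\beta)&1/\beta\end{pmatrix}.$$

Part (a) of the next lemma is the separation inequality [4, (26)].

**Lemma 1.**

(a) *For every $\beta>0$, we have $\langle w-w^*,d\rangle\ge\phi$.*

(b) *We have $\|d\|\asymp\|f\|+\|v\|$, $\ \|f\|^2+\|h\|^2\lesssim\psi$, and $\psi-C\delta_-\|d\|^2\le\phi\le\psi$.*

(c) *For every $\beta>\beta_0$, we have $\mu>0$ and $\phi\ge\mu\|d\|^2$. If $0<\delta\le1$, then $\mu\asymp\delta$.*

**Proof.** (a) Substituting $\bar x_i=x_i-e_i$ and the definition of $\bar a_i$ gives

$$\langle x_i,a_i\rangle+\langle\bar x_i,\bar a_i\rangle=\langle z_i,e_i\rangle-\alpha_i\|e_i\|^2-\langle Q_i\bar x_i,u-v\rangle.\tag{4}$$

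The left sides are nonnegative by monotonicity. The right sides add up to $\langle w,d\rangle-\phi$.

(b) The linear maps that take $(e,v)$ to $(e,r)$ and to $(f,v)$ are uniformly bounded, and so are their inverses. This gives the first claim.

Let $\phi^\circ:=\langle\Lambda e,e\rangle+\langle Qe,v\rangle+\beta_0\|v\|^2$. We have $\sum_i\|Q_i^*v\|^2/\alpha_i\le4\beta_0\|v\|^2$ and, by Cauchy–Schwarz, $\|Qe\|^2\le4\beta_0\langle\Lambda e,e\rangle$. Completing the square in $e$, and separately in $v$, yields

$$\phi^\circ\ge\sum_i\frac{\|f_i\|^2}{\alpha_i},\qquad\phi^\circ\ge\frac{\|Qe+2\beta_0v\|^2}{4\beta_0}.$$

The other claims now follow from

$$\psi=\phi^\circ+|\delta|\beta_0\|v\|^2,\qquad\phi=\phi^\circ+\delta\beta_0\|v\|^2,\qquad h=(Qe+2\beta_0v)+2\delta\beta_0v.$$

(c) We have $\phi=\langle\Lambda e,e\rangle-\langle Qe,r\rangle/\beta+\|r\|^2/\beta$. This is at least the quadratic form of $S$ at $(\|e_1\|,\dots,\|e_n\|,\|r\|)$.

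The Schur complement of the diagonal block of $S$ is $(\beta-\beta_0)/\beta^2$. Thus $S$ is positive definite, and $\det S\asymp\delta$ for $0<\delta\le1$. By interlacing, the $n$ largest eigenvalues lie between $\min_i\alpha_i$ and $\operatorname{tr}S$. Hence $\mu\asymp\delta$. □

The following criterion uses the characteristic operator of [4].

**Lemma 2.** *Suppose that $d(w^k)\to0$ and that $\|w^k-w^*\|$ converges for every $w^*\in W$. Then $(x^k,u^k)$ converges weakly to a solution of (1).*

**Proof.** The operator

$$\mathcal T(x,a,u):=\big(\bar A(x)+a+Q^*u,\ A^{-1}(a)-x,\ q-Qx\big)$$

is maximal monotone [2, Corollary 25.5]. Its graph is therefore sequentially closed in the weak-strong topology [2, Proposition 20.38]. We have

$$(\Lambda e^k,e^k,r^k)\in\mathcal T(\bar x^k,a^k,\bar u^k),$$

and $e^k,r^k,v^k\to0$. So every weak cluster point of the bounded sequence $(x^k,a^k,u^k)$ is a zero of $\mathcal T$, and every weak cluster point of $w^k$ lies in $W$. By Opial's lemma [2, Lemma 2.47], $w^k$ converges weakly. A zero $(x,a,u)$ of $\mathcal T$ is determined by $(\Lambda x+a,u)$, so $(x^k,a^k,u^k)$ has only one weak cluster point. □

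## 3. Main results

In this section, we state the iteration with free steplengths, construct slow examples, and prove matching upper bounds.

**Algorithm A.** Dong's direction with free steplengths

Step 0. Choose $w^0\in\mathcal H\times\mathcal G$. Set $k:=0$.

Step 1. Compute $d^k:=d(w^k)$ and $\phi_k$ from Definition 1.

Step 2. Choose $\gamma_k\in\mathbb R$ and set $w^{k+1}:=w^k-\gamma_kd^k$. Increase $k$ by one and return to Step 1.

We write $R:=\|w^0-w^*\|$. For a *floor* $\eta\in[0,1]$, consider the rule

$$\gamma_k:=\max\{\theta\phi_k/\|d^k\|^2,\ \eta\},\tag{5}$$

with $\gamma_k:=1$ if $d^k=0$. For $\beta>\beta_0$ and $\eta=0$, this is exactly the method of [4].

### 3.1. Slow examples

We identify $\mathbb R^2$ with $\mathbb C$, keep the real inner product, and write $\mathrm j$ for the imaginary unit. A *planar problem* is an instance of (1) in which $\mathcal H_i=\mathcal G=\mathbb C$, $Q_i=L_iI$, $q=0$, and each $A_i,\bar A_i$ is multiplication by a number with nonnegative real part. For such a problem $d$ is complex linear, and we take $w^*=0$.

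**Lemma 3.** *Let $\tau$ and $x_i,\bar x_i$ $(i=1,\dots,n)$ be nonzero complex numbers. With $Q_i=L_iI$, define*

$$\begin{aligned}&e:=x-\bar x,\qquad r:=-Q\bar x,\qquad v:=-Qx/\beta,\qquad\hat w=(z,u):=\tau(e,r),\\&a:=z-\Lambda x,\qquad\bar a:=\Lambda e-a-Q^*(u-v).\end{aligned}$$

*Suppose that $r\neq0$ and*

$$\langle x_i,a_i\rangle\ge0,\qquad\langle\bar x_i,\bar a_i\rangle\ge0,\qquad i=1,\dots,n.\tag{6}$$

*Then there is a planar problem with $d(\hat w)=\hat w/\tau$. If $\tau=m+\mathrm j/s$ with $m\in\mathbb R$ and $s>0$, and $w^0$ is a multiple of $\hat w$, then for all real steplengths*

$$\|d^k\|^2\ge R^2s^2(1+m^2s^2)^{-(k+1)},\qquad k\ge0.\tag{7}$$

**Proof.** Let $A_i$ and $\bar A_i$ be multiplication by $a_i/x_i$ and $\bar a_i/\bar x_i$. These numbers have nonnegative real parts by (6). At $\hat w$, Definition 1 reproduces the given $x$ and $\bar x$, so $d(\hat w)=\hat w/\tau$.

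Consequently $d^k=w^k/\tau$ and $w^{k+1}=(1-\gamma_k/\tau)w^k$. Now use $|\tau-\gamma_k|\ge1/s$ and $|\tau|^2=(1+m^2s^2)/s^2$. □

**Theorem 1.** *Let $\beta>\beta_0$ be arbitrary.*

(a) *The rule (5) with $\eta=0$ gives*

$$\sum_{k\ge0}\|d^k\|^2\le\frac{R^2}{\theta(2-\theta)\mu^2}.\tag{8}$$

*The constant is the smallest possible, even for planar problems.*

(b) *For every $m>\mu$ there are a planar problem and a point $w^0\ne0$ such that $\sum_k\|d^k\|^2\ge R^2/m^2$ for all real steplengths.*

**Proof.** By Lemma 1(a) and (c), whenever $d^k\neq0$,

$$\|w^{k+1}\|^2\le\|w^k\|^2-\theta(2-\theta)\frac{\phi_k^2}{\|d^k\|^2}\le\|w^k\|^2-\theta(2-\theta)\mu^2\|d^k\|^2.$$

Summing gives (8).

Fix $m>\mu$. For $p,\bar p\in\mathbb R^n$, put

$$e^\circ:=p-\bar p,\qquad r:=-L^T\bar p,\qquad v^\circ:=-L^Tp/\beta.$$

The map $(p,\bar p)\mapsto d^\circ:=(e^\circ,r)$ is onto $\mathbb R^{n+1}$. Hence

$$t:=m\|d^\circ\|^2-(d^\circ)^TSd^\circ>0$$

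on a nonempty open set. Choose $(p,\bar p)$ in this set with all $p_i,\bar p_i$ and $r$ nonzero. The numbers

$$t_i:=(m-\alpha_i)(e_i^\circ)^2-L_i\bar p_i(mr-v^\circ)$$

add up to $t$. We use small imaginary parts to share this surplus equally among the $2n$ inequalities (6).

Set $\bar y_i:=(t_i-t/n)/(L_ir)$, so that $\sum_iL_i\bar y_i=0$. Define $y_i\in\mathbb R$ by

$$p_i(me_i^\circ-\alpha_ip_i)+p_i\bar y_i-\bar p_iy_i=\frac t{2n}.$$

In Lemma 3 take

$$x_i:=p_i+\mathrm jsy_i,\qquad\bar x_i:=\bar p_i+\mathrm js\bar y_i,\qquad\tau:=m+\mathrm j/s.$$

The value of $r$ is unchanged. As $s\downarrow0$,

$$\langle x_i,a_i\rangle=\langle x_i,\tau e_i\rangle-\alpha_i|x_i|^2\ \longrightarrow\ p_i(me_i^\circ-\alpha_ip_i)+p_i\bar y_i-\bar p_iy_i=\frac t{2n}.$$

Also $\langle z_i,e_i\rangle=m|e_i|^2$ and $\langle\bar x_i,u\rangle=(m\bar p_i+\bar y_i)r$. The algebraic identity (4) therefore gives

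$$\langle x_i,a_i\rangle+\langle\bar x_i,\bar a_i\rangle\ \longrightarrow\ t_i-L_ir\bar y_i=\frac tn.$$

Thus (6) holds for all small $s$. Summing (7) over $k$ proves (b).

On this example, every iterate is a complex multiple of $\hat w$. So (5) with $\eta=0$ gives a constant steplength $\gamma$. Since $\mu\|d\|^2\le\phi\le\langle w,d\rangle=m\|d\|^2$, we have $\theta\mu\le\gamma\le\theta m$. Summing a geometric series gives

$$\sum_k\|d^k\|^2=\frac{R^2}{\gamma(2m-\gamma)}.$$

Letting $m\downarrow\mu$ shows that (8) is sharp. □

Theorem 1 does not say how small $s$ must be. The next family is explicit and also covers $\delta\le0$.

**Lemma 4.** *Let $0<s\le1/(2\bar\alpha)$ and*

$$m:=\frac1{\beta_0}\max\Big\{0,\ \bar\alpha^2s^2+\frac\delta{1+\delta}\Big\}.\tag{9}$$

*Then the hypotheses of Lemma 3 can be met with $\tau=m+\mathrm j/s$.*

**Proof.** Put $\rho_i:=L_i/\alpha_i$ and $\xi_i:=\alpha_i+4\alpha_i^3s^2$, and note that $\xi_i\le2\alpha_i$. Take

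$$x_i:=\rho_i(1+\mathrm js\xi_i),\qquad\bar x_i:=-\rho_i.$$

Then $e_i=\rho_i(2+\mathrm js\xi_i)$, $r=4\beta_0$ and $\operatorname{Re}v=-4/(1+\delta)$. Using

$$a_i=\tau e_i-\alpha_ix_i,\qquad\bar a_i=\alpha_i(e_i+x_i)-\tau e_i-L_i(\tau r-v),$$

we find

$$\begin{aligned}\rho_i^{-2}\langle x_i,a_i\rangle&=m(2+s^2\xi_i^2)+(\xi_i-\alpha_i)-\alpha_is^2\xi_i^2,\\ \rho_i^{-2}\langle\bar x_i,\bar a_i\rangle&=(2+4\alpha_i\beta_0)m-(\xi_i-\alpha_i)-\frac{4\alpha_i\delta}{1+\delta}.\end{aligned}$$

The first expression is nonnegative because $m\ge0$ and $\alpha_is^2\xi_i^2\le4\alpha_i^3s^2=\xi_i-\alpha_i$. The second is at least

$$4\alpha_i\Big(\beta_0m-\alpha_i^2s^2-\frac{\delta}{1+\delta}\Big),$$

which is nonnegative by (9). □

### 3.2. Estimates that are uniform in the margin

At $\delta=0$ the quantity $\phi$ controls $f$ and $h$, but it need not control $v$. We recover the missing control by applying monotonicity to consecutive iterates.

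In this subsection the steplengths are arbitrary positive numbers. Write $\Delta y^k:=y^{k+1}-y^k$ for any sequence, and set

$$T_N:=\sum_{k<N}\gamma_k,\qquad J_N:=\sum_{k<N}\gamma_k\|d^k\|^2,\qquad K_N:=R^2+\sum_{k<N}\gamma_k^2\|d^k\|^2+\delta_-J_N.$$

By Lemma 1,

$$\|w^{k+1}\|^2\le\|w^k\|^2-2\gamma_k\psi_k+\gamma_k^2\|d^k\|^2+C\delta_-\gamma_k\|d^k\|^2,\tag{10}$$

and therefore

$$\max_{k\le N}\|w^k\|^2+\sum_{k<N}\gamma_k\psi_k\lesssim K_N.\tag{11}$$

**Lemma 5.** *For every $k$,*

$$\frac\beta4\big(\|v^{k+1}\|^2-\|v^k\|^2\big)+c\,\frac{\|\Delta x^k\|^2}{\gamma_k}\le C\gamma_k\psi_k+C\gamma_k^2\|d^k\|^2.\tag{12}$$

*Consequently $\sum_{k<N}\|\Delta x^k\|^2/\gamma_k\lesssim K_N$.*

**Proof.** Monotonicity of $A_i$ gives

$$\alpha_i\|\Delta x_i^k\|^2\le\langle\Delta x_i^k,\Delta z_i^k\rangle=-\gamma_k\langle\Delta x_i^k,e_i^k\rangle.$$

Multiply by $\alpha_i/\gamma_k$ and sum over $i$. Since $\Lambda e=f-\frac12Q^*v$ and $Q\Delta x^k=-\beta\Delta v^k$, we obtain

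$$\begin{aligned}\min_i\alpha_i^2\,\frac{\|\Delta x^k\|^2}{\gamma_k}&\le-\langle\Delta x^k,f^k\rangle-\frac\beta2\langle\Delta v^k,v^k\rangle\\&=-\langle\Delta x^k,f^k\rangle+\frac\beta4\big(\|v^k\|^2-\|v^{k+1}\|^2+\|\Delta v^k\|^2\big).\end{aligned}$$

Apply Young's inequality to the first term, and use $\|f^k\|^2\lesssim\psi_k$ and $\|\Delta v^k\|\lesssim\|\Delta w^k\|=\gamma_k\|d^k\|$. This gives (12). The last claim follows by summation, using (11) and $\|v^0\|\lesssim R$. □

**Lemma 6.** *For all weights $\lambda_0\ge\lambda_1\ge\dots\ge0$,*

$$\sum_{k<N}\lambda_k\gamma_k\|d^k\|^2\lesssim\Big(\lambda_0+\Big(\sum_{k<N}\lambda_k^2\gamma_k\Big)^{1/2}\Big)K_N.$$

*In particular, $J_N\lesssim(1+\sqrt{T_N})K_N$.*

**Proof.** Since $r=h-\beta v$, we have $\Delta u^k=\gamma_k(\beta v^k-h^k)$. Hence

$$\langle\Delta u^k,v^k\rangle\ge\frac\beta2\gamma_k\|v^k\|^2-\frac1{2\beta}\gamma_k\|h^k\|^2.$$

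Put $b_k:=\langle u^k,v^k\rangle$. By Lemma 1(b),

$$c\gamma_k\|d^k\|^2\le\langle\Delta u^k,v^k\rangle+C\gamma_k\psi_k=b_{k+1}-b_k-\langle u^{k+1},\Delta v^k\rangle+C\gamma_k\psi_k.$$

Multiply by $\lambda_k$ and sum. Summation by parts and (11) give

$$\Big|\sum_{k<N}\lambda_k(b_{k+1}-b_k)\Big|\le2\lambda_0\max_{k\le N}|b_k|\lesssim\lambda_0K_N.$$

The terms with $\psi_k$ also contribute at most $C\lambda_0K_N$. Finally, by (11) and Cauchy–Schwarz,

$$\sum_{k<N}\lambda_k\|u^{k+1}\|\,\|\Delta v^k\|\lesssim K_N^{1/2}\Big(\sum_{k<N}\lambda_k^2\gamma_k\Big)^{1/2}\Big(\sum_{k<N}\frac{\|\Delta x^k\|^2}{\gamma_k}\Big)^{1/2}.$$

Lemma 5 completes the proof. □

Now suppose that the steplengths come from (5) with $\eta+\delta_+>0$. They are then positive and bounded by a constant, and

$$\gamma_k^2\|d^k\|^2\le\theta\gamma_k\psi_k+\eta\gamma_k\|d^k\|^2.\tag{13}$$

So (10) becomes

$$\|w^{k+1}\|^2\le\|w^k\|^2-(2-\theta)\gamma_k\psi_k+C(\eta+\delta_-)\gamma_k\|d^k\|^2.\tag{14}$$

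Summing (14) bounds $\sum_{k<N}\gamma_k\psi_k$. Inserting that bound in (13) gives

$$K_N\lesssim R^2+(\eta+\delta_-)J_N.\tag{15}$$

### 3.3. The optimal residual bound

**Theorem 2.** *Let $N\ge1$ and $-1/2\le\delta\le1$, and let $\omega=\omega(N,\delta)$ be given by (3).*

(a) *There are a planar problem and a point $w^0\ne0$ such that, for all real steplengths,*

$$\min_{k<N}\|d^k\|\ge cR\,\omega.$$

(b) *For every solvable system (1) and every $w^0$, the rule (5) with $\eta=N^{-1/3}$ gives*

$$\min_{k<N}\|d^k\|\le CR\,\omega.$$

**Proof.** (a) Apply Lemma 4 with $s:=\omega/(2\bar\alpha)$. In each of the following cases, $ms\lesssim N^{-1/2}$.

- If $\delta>0$, then $ms\lesssim\omega^3+\delta\omega\le2N^{-1/2}$.
- If $\delta\le0$ and $\omega=N^{-1/6}$, then $ms\lesssim\omega^3=N^{-1/2}$.
- If $\delta<0$ and $\omega=|\delta|^{1/2}$, then $m=0$.

By (7), $\|d^k\|\ge Rs\exp(-Nm^2s^2/2)\ge cR\omega$ for all $k<N$.

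(b) Put $\nu:=N^{-1/3}+\delta_-$. By Lemma 6 and (15), there is a constant $C_1\ge1$ such that

$$J_M\le C_1(1+\sqrt{T_M})(R^2+\nu J_M)\quad\text{for all }M.$$

Let the constant $\Gamma\ge1$ bound the steplengths, and put $T^*:=(8C_1\nu)^{-2}$. Then $T^*\le N^{2/3}=N\eta\le T_N$.

If $T^*<\Gamma$, then $\nu\ge c$, and so $\|d^0\|^2\lesssim\nu R^2$. Otherwise let $M\le N$ be the first index with $T_M\ge T^*$. Then $T_M\le2T^*$, so

$$1+\sqrt{T_M}\le4\sqrt{T^*}=\frac1{2C_1\nu}.$$

It follows that $J_M\le R^2/\nu$, and hence

$$\min_{k<M}\|d^k\|^2\le J_M/T_M\le64C_1^2\nu R^2.$$

In both cases $\min_{k<N}\|d^k\|\lesssim R\sqrt\nu$. This proves (b) for $\delta\le0$, and gives the bound $CRN^{-1/6}$ for $\delta>0$.

It remains to obtain $CR\delta^{-1}N^{-1/2}$ for $\delta>0$. If $\theta\mu\ge\eta$, the floor is never active, and (8) gives this bound because $\mu\asymp\delta$. If $\theta\mu<\eta$, then $\delta\lesssim N^{-1/3}$, so $N^{-1/6}\lesssim\delta^{-1}N^{-1/2}$. □

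**Remark 1.** The lower bound does not need a special starting point. Since $1/\tau$ is an eigenvalue of $d$, there is a complex linear functional $\chi$ of norm one with $\chi(d(w))=\chi(w)/\tau$. The proof of (7) then works for every $w^0$, with $|\chi(w^0)|$ in place of $R$.

For $-1/2\le\delta<0$ and small $s$, (9) gives $m=0$. In that example the residual stays bounded away from zero for almost every starting point, whatever the steplengths. So for (1) in general, the threshold cannot be lowered.

## 4. Weak convergence

In this section, we show that the threshold itself is admissible if the steplengths decrease at a suitable speed.

**Theorem 3.** *Let $\beta=\beta_0$, and let $\{\gamma_k\}$ be a given positive nonincreasing sequence.*

(a) *If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^3<\infty$, then for every solvable system (1) and every $w^0$, we have $d^k\to0$, and $(x^k,u^k)$ converges weakly to a solution.*

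(b) *If $\{k\gamma_k^3\}$ is unbounded, then there are a solvable system (1), with linear maximal monotone operators in $\ell^2$, and a starting point for which $\{w^k\}$ is unbounded.*

**Proof.** (a) Lemma 6 with $\lambda_k=\gamma_k$ gives

$$K_N-R^2\le C\Big(\gamma_0+\Big(\sum_k\gamma_k^3\Big)^{1/2}\Big)K_N.$$

After discarding finitely many iterations, we may assume that the factor in front of $K_N$ is at most $1/2$. Then $K_N\le2R^2$ for all $N$. By (11), $\{w^k\}$ is bounded, and

$$\sum_k\gamma_k^2\|d^k\|^2<\infty,\qquad\sum_k\gamma_k\psi_k<\infty.$$

Inequality (10) holds relative to every $w^*\in W$, so $\|w^k-w^*\|$ converges for each such point.

By (12), $\|v^k\|$ converges. Lemma 6 gives $J_N/T_N\to0$, so $\liminf_k\|d^k\|=0$. Therefore $v^k\to0$.

Next, $\|\Delta f^k\|\lesssim\gamma_k\|d^k\|\lesssim R\gamma_k$, and thus

$$\big|\|f^{k+1}\|^3-\|f^k\|^3\big|\lesssim R\gamma_k\|f^k\|^2+R^3\gamma_k^3.$$

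The right side is summable, so $\|f^k\|$ converges. Its limit is zero, because $\sum_k\gamma_k\|f^k\|^2<\infty$ and $\sum_k\gamma_k=\infty$. Hence $d^k\to0$, and Lemma 2 applies.

(b) In this part, constants may also depend on $\gamma_0$. For each $N$, take the planar problem of Lemma 4 with $s^2=c_0\gamma_N$. Choose $c_0>0$, independent of $N$, so small that

$$s\le\frac1{2\bar\alpha},\qquad m=\frac{\bar\alpha^2s^2}{\beta_0}\le\frac{\gamma_N}4.$$

Then $|\tau|^2\lesssim1/\gamma_N$. For $k<N$,

$$|1-\gamma_k/\tau|^2=1+\frac{\gamma_k(\gamma_k-2m)}{|\tau|^2}\ge1+c\gamma_N^3.$$

Form the Hilbert direct sum of these problems over all $N$. The resulting diagonal operators, on their natural domains, are monotone and have everywhere defined resolvents. They are therefore maximal monotone, and $0\in W$.

The map $w^0\mapsto w^N$ is bounded and linear. By its action on the $N$th summand, its squared norm is at least $1+cN\gamma_N^3$. These norms are unbounded, so the uniform boundedness principle yields an unbounded orbit. □

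In particular, the power $3$ in (a) cannot be replaced by any $b>3$. A counterexample is $\gamma_k=(k+1)^{-p}$ with $1/b<p<1/3$.

## 5. Special cases

In this section, we treat two classes of problems for which the factor $1+\sqrt{T_N}$ in Lemma 6 can be removed. Both classes are preserved by the translation made in Section 2.

**Case 1.** Every $A_i$ and every $\bar A_i$ is the subdifferential of a closed proper convex function.

**Case 2.** There are an index set $\mathcal I$ and numbers $\ell\ge0$, $\sigma>0$ such that $A_i$ is single-valued and $\ell$-Lipschitz for $i\in\mathcal I$, and

$$\sum_{i\in\mathcal I}\|Q_i^*v\|^2\ge\sigma^2\|v\|^2\quad\text{for all }v\in\mathcal G.$$

In Case 2, constants may also depend on $\ell$ and $\sigma$. Every system (2) belongs to Case 2 through its slack block, with $\ell=0$ and $\sigma=1$.

**Lemma 7.** *In Cases 1 and 2, $J_N\lesssim K_N$ for all positive steplengths.*

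**Proof.** *Case 1.* Write $A=\partial F$ and $\bar A=\partial\bar F$, where both functions have minimum value zero at the origin. In terms of their conjugates, put

$$D_k:=F^*(a^k)+\bar F^*(\bar a^k).$$

Then $0\le D_k\le\langle x^k,a^k\rangle+\langle\bar x^k,\bar a^k\rangle\lesssim\|w^k\|^2$.

We drop the index $k$, and recall that the increment of every vector in Definition 1 is $O(\gamma\|d\|)$. Since $x^{k+1}\in\partial F^*(a^{k+1})$ and $\bar x^{k+1}\in\partial\bar F^*(\bar a^{k+1})$,

$$\Delta D\le\langle x,\Delta a\rangle+\langle\bar x,\Delta\bar a\rangle+C\gamma^2\|d\|^2.$$

We have $Q\bar x=-r$ and

$$\Delta\bar a=\Lambda\Delta e-\Delta a-Q^*(\Delta u-\Delta v),\qquad\Delta a=-\gamma e-\Lambda\Delta x,\qquad\Delta u=-\gamma r.$$

Substitution gives

$$\langle x,\Delta a\rangle+\langle\bar x,\Delta\bar a\rangle=-\gamma\|d\|^2-\langle\Lambda e,\Delta x\rangle-\langle r,\Delta v\rangle+\langle\Lambda\bar x,\Delta e\rangle.$$

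The quantity $P:=\langle\Lambda x,e\rangle-\frac12\langle\Lambda e,e\rangle$ satisfies $|P|\lesssim\|w\|^2$ and

$$\Delta P=\langle\Lambda e,\Delta x\rangle+\langle\Lambda\bar x,\Delta e\rangle+O(\gamma^2\|d\|^2).$$

Combining these relations, and using $\|\Delta v\|\lesssim\|\Delta x\|$, we get

$$\begin{aligned}\gamma\|d\|^2&\le\Delta(P-D)-2\langle\Lambda e,\Delta x\rangle-\langle r,\Delta v\rangle+C\gamma^2\|d\|^2\\&\le\Delta(P-D)+\tfrac12\gamma\|d\|^2+C\|\Delta x\|^2/\gamma+C\gamma^2\|d\|^2.\end{aligned}$$

Sum over $k<N$, and apply (11) and Lemma 5.

*Case 2.* For $i\in\mathcal I$, we have

$$\gamma_k\|e_i^k\|=\|\Delta z_i^k\|\le(\alpha_i+\ell)\|\Delta x_i^k\|,\qquad Q_i^*v^k=2(f_i^k-\alpha_ie_i^k).$$

Hence $\gamma_k\|v^k\|^2\lesssim\gamma_k\|f^k\|^2+\|\Delta x^k\|^2/\gamma_k$. By Lemma 1(b),

$$\gamma_k\|d^k\|^2\lesssim\gamma_k\psi_k+\|\Delta x^k\|^2/\gamma_k.$$

The claim again follows from (11) and Lemma 5. □

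**Theorem 4.**

(a) *In Cases 1 and 2 there is a constant $c_1>0$ with the following property. If $\eta+\delta_-\le c_1$ and $\eta+\delta_+>0$, then the rule (5) gives*

$$\sum_{k\ge0}\|d^k\|^2\le\frac{CR^2}{\eta+\delta_+},\tag{16}$$

*and $(x^k,u^k)$ converges weakly to a solution.*

(b) *Let $\eta=0$ and $0<\delta\le1$. There are a problem with $\mathcal H_i=\mathcal G=\mathbb R$ and a point $w^0\neq0$ such that $\sum_k\|d^k\|^2\ge cR^2/\delta$. The problem belongs to Case 1, and to Case 2 with $\ell=0$ and $\sigma=\min_iL_i$.*

**Proof.** (a) Lemma 7 and (15) give $J_N\le CR^2+C(\eta+\delta_-)J_N$. For small $c_1$, it follows that $J_N\lesssim R^2$ for all $N$. By (5) and Lemma 1(c), $\gamma_k\ge c(\eta+\delta_+)$. This proves (16), and so $d^k\to0$.

The last term of (14) is summable, so $\|w^k-w^*\|$ converges for every $w^*\in W$. Apply Lemma 2.

(b) Use the construction of Lemma 3 over the real numbers, with

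$$x_i=\rho_i:=L_i/\alpha_i,\qquad\bar x_i=-\rho_i,\qquad\tau=\bar\alpha/2.$$

The multipliers are

$$\frac{a_i}{x_i}=\bar\alpha-\alpha_i,\qquad\frac{\bar a_i}{\bar x_i}=(1+2\alpha_i\beta_0)\bar\alpha-3\alpha_i+\frac{4\alpha_i}{1+\delta}.$$

Both are nonnegative for $\delta\le1$, so the problem belongs to Case 1. Moreover, $A_i=0$ for any block with $\alpha_i=\bar\alpha$, which gives Case 2.

At $\hat w$ we have $r=4\beta_0$ and $\phi=16\beta_0\delta/(1+\delta)$. Starting there, the steplength is a constant $\gamma\lesssim\delta$, and $\gamma\le\theta\tau<2\tau$ by Lemma 1(a). Therefore

$$\sum_k\|d^k\|^2=\frac{R^2}{\gamma(2\tau-\gamma)}\ge\frac{cR^2}\delta.\qquad\square$$

For (2), part (a) with $\eta=0$ improves the bound for the unmodified [4, Algorithm 1] from $\delta^{-2}$ to $\delta^{-1}$. Part (b) shows that this order is sharp whenever the slack block has the largest scaling factor. Indeed, reversing the sign of that block's variable turns the example into an instance of (2).

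With the fixed floor $\eta=c_1/2$, part (a) gives $\min_{k<N}\|d^k\|\lesssim RN^{-1/2}$ uniformly for $-c_1/2\le\delta\le1$ (we may assume $c_1\le1$). By Theorem 2(a), no such bound is possible for (1) in general.

## 6. Relations to other splitting methods

In this section, we compare our results with earlier work.

The direction, the adaptive steplength and the separation inequality are due to Dong [4], with a special case in [7]. The constant $4$ in $\beta_0$ comes from a quadratic form of the kind used by Latafat and Patrinos [8]. Giselsson [5] gives a general framework for such projection corrections. The upper bound (8) is the usual argument for these methods; what Theorem 1 adds is its optimality. That argument gives no residual bound once the quadratic form becomes singular, which is why Lemmas 5–7 are needed.

For the Douglas–Rachford method, the residual exponent $1/2$ is known to be sharp; see Davis and Yin [3]. Planar rotations and their direct sums are standard test cases. They appear in [3], in the tight proximal point bound of Gu and Yang [6], and in Ryu's uniqueness theorem [11]. Our examples follow this practice. Here the slow eigenvector must also lie near the degenerate direction of $S$, while all $2n$ operators remain monotone. Meeting both requirements produces the term $s^2$ in (9), and hence the exponent $1/6$.

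Admissible parameter regions have been studied for the Chambolle–Pock method [1,13] and for reflection splittings [12]. Those results concern other iterations. Theorem 2 describes the optimal residual on both sides of the boundary and on it.

Nilsson, Åkerman and Giselsson [10] showed that Douglas–Rachford-type schemes admit more parameters for subdifferentials than for general monotone operators, using Lyapunov functions with Bregman-type terms. The term $D_k$ in Lemma 7 is of the same kind.

Our lower bounds apply to iterations that move along $d^k$. They do not cover changes of direction, such as extragradient or anchoring steps.

## 7. A worked example

In this section, we evaluate the bounds in the simplest setting. All numbers come from the formulas above.

Take $n=1$, $Q_1=I$ and $\alpha_1=L_1=\theta=1$. Then $\beta_0=1/4$ and $\mu=4\delta/5+O(\delta^2)$. The choice [4, (38)] with $\kappa=1$ gives $\delta=10^{-9}$, and the sharp constant in (8) is about $1.6\times10^{18}$. For $\beta=1$ we have $\mu=1/2$, and the constant is $4$.

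Now take the planar problem of Lemma 4 with $\delta=10^{-9}$ and $s=10^{-2}$. Then $m^2s^2<1.61\times10^{-11}$. By (7), the residual exceeds $0.009R$ during the first $10^{10}$ iterations, whatever steplengths are used. For the same problem and starting point, Dong's rule with $\beta=1$ reaches a residual below $0.009R$ within $5\times10^4$ iterations, by (8).

This does not conflict with the experiments in [4]. All four test problems there belong to Case 1 or Case 2.

## 8. Conclusions

We have determined, up to constants, the best worst-case residual that a choice of steplengths can give for Dong's direction on equality-constrained monotone systems with $-1/2\le\delta\le1$. In this generality the threshold cannot be lowered. It can be reached, with optimal order $N^{-1/6}$. For subdifferentials and for the slack formulation, a small floor on the steplength gives the order $N^{-1/2}$ at the threshold and slightly below it.

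Two questions are not settled here. One is convergence at the threshold for the borderline steplengths $(k+1)^{-1/3}$. The other is the exact $N$-step residual of the unmodified rule when $0<\delta\ll N^{-1/3}$.
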